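# A subcube search algorithm for learning Boolean networks from noisy expression data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the time needed to learn a Boolean network with $n$ genes and constant indegree $k$ from $O(\log n)$ measurements. The inputs are uniformly random, the rules are arbitrary, and the outputs are flipped independently with probability at most $\eta$. In this setting the top-down search algorithm of Nam, Seo and Kim takes time $n^{k+1+o(1)}$, and Valiant's method with the current matrix multiplication bound takes time $n^{3k/4+O(1)}$. For $\eta<1-2^{-1/2}\approx0.29$ we obtain time $n^{3k/4+2-\Omega(k^{1/3})}$. We also save an unbounded power of $n$ when memory is small. The time is $n^{k+2-\Omega(k^{3/5})}$ with polylogarithmic workspace if $\eta<1-2^{-1/4}\approx0.159$, and $n^{k+2-\Omega(k^{3/7})}$ with linear workspace for every $\eta<1/2$.

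**Keywords** Boolean network · Junta learning · Parity subcube · Certificate complexity · Time–space tradeoff

## 1. Introduction

In a Boolean network (Kauffman, 1969), every gene is on or off, and its value is a logical function of a few parent genes. Once the parents are known, the function is easily read from the data. The expensive part of learning is to locate at most $k$ parents among $n$ candidates.

Exhaustive search over $m$ measurements takes time $O(mn^{k+1})$ for fixed $k$ (Akutsu et al., 1999; Lähdesmäki et al., 2003). Nam et al. (2006) tested random supersets of the parents and obtained average time $O(mn^{k+1}/(\log m)^{k-1})$ on uniformly random data. Their algorithm needs very little memory, but its exponent of $n$ is still $k+1$.

Smaller exponents come from learning theory, where the problem for one gene is called junta learning. Let $\omega$ be the exponent of matrix multiplication, for which the current bound is $\omega\le9/4$ (OpenAI, 2026; see also Li, 2026). For noise-free data, Mossel et al. (2004) lowered the leading constant of the exponent, and Valiant (2015) reached $n^{\omega k/4+O(1)}$. Both use $n^{\Omega(k)}$ measurements and solve linear systems that do not tolerate a constant noise rate. For noisy data, the best bound we know is Valiant's $n^{\omega k/3+O(1)}\le n^{3k/4+O(1)}$, refined by Karppa et al. (2018). That method searches for a nonzero Fourier coefficient and stores matrices with $n^{\Omega(k)}$ entries.

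If the rule is a parity and the noise is low, time close to $n^{k/2}$ is possible (Grigorescu et al., 2011). This does not carry over to general rules. Their Fourier coefficients can be exponentially small in $k$, so even clean data look like a parity with noise rate close to $1/2$.

We get around this difficulty with a dichotomy. Either a rule has a nonzero Fourier coefficient on a level well below $k$, or it is exactly a parity on a large subcube. In the second case we guess the subcube, and on it we face a parity at the original noise rate. The resulting bounds use $O(\log n)$ measurements with uniform inputs and independent output noise. The constant $c>0$ depends only on $\eta$.

| Noise rate | Workspace | Time for the whole network |
|---|---|---|
| $\eta<1-2^{-1/2}$ | unrestricted | $O(n^{3k/4+2-ck^{1/3}})$ |
| $\eta<1-2^{-1/4}$ | $(\log n)^{O(1)}$ bits | $O(n^{k+2-ck^{3/5}})$ |
| $\eta<1/2$ | $O(n)$ words | $O(n^{k+2-ck^{3/7}})$ |

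The first bound improves Valiant's by a power of $n$ that grows with $k$. It does not lower the leading constant $3/4$. However, the same kind of gain applies to any Fourier search with leading constant $\theta>1/2$, provided the noise is low enough. It would therefore survive an improvement of that constant, for example by the recent cancellation methods discussed by Bringmann and Gorbachev (2026).

For the other two bounds, we know of no earlier algorithm for arbitrary rules that saves more than a bounded power of $n$ in such small memory. A bounded saving in logarithmic space was recently found for clique counting (Jabal Ameli et al., 2026).

The closest precedent for our dichotomy is that of Mossel et al. (2004). They conclude that a rule without low Fourier levels has low degree over $\mathbb F_2$, which is useful for noise-free data. We use the real degree of an associated function instead, and this gives a conclusion that survives noise. Guessing variables to make a function linear is also familiar in cryptanalysis (Couteau et al., 2018). Our search subroutines adapt known methods and are credited where they appear.

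Section 2 gives the model and the dichotomy. Section 3 describes the algorithm and proves the three bounds. Section 4 evaluates the exponents for small $k$. The supporting lemmas are proved in the Appendix.

## 2. A subcube approach to Boolean networks

### 2.1. Boolean networks for noisy data

We write expression levels as $\pm1$. Measurement $s\in\{1,\dots,m\}$ has an input state $x^s\in\{\pm1\}^n$, and these states are independent and uniform. The observed output of gene $i$ is
$$y_i^s=f_i(x^s)\,\xi_i^s .$$
The rule $f_i$ depends on at most $k$ genes, its *parents*. For each $i$, the signs $\xi_i^s$ are independent of each other and of the inputs, and equal $-1$ with probability $\eta_i\le\eta<1/2$. A measurement is *clean* for gene $i$ if $\xi_i^s=1$. To *learn* the network is to output every parent set and truth table exactly.

The constants $k\ge2$ and $\eta$ are known, and $n$ is sufficiently large. Constant factors may depend on all parameters other than $n$, and $\tilde O$ hides powers of $\log n$. We use a randomized RAM with $O(\log n)$-bit words. Workspace excludes the read-only data and the write-only output. Put
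$$\beta=\log_2\frac1{1-\eta}<1,\qquad \rho=(1-2\eta)2^{-k}.$$

For a set $W$ of genes, let $\chi_W(x)=\prod_{a\in W}x_a$ and $\hat f(W)=\mathbb E[f\chi_W]$. The *degree* of $f$ is the largest $|W|$ with $\hat f(W)\ne0$. The *first level* of a nonconstant $f$ is the smallest positive such $|W|$.

A *subcube* $Q$ fixes the values of some genes and leaves the others *free*. We write $f_Q$ for the restriction of $f$ to $Q$, and $M_Q$ for the set of measurements whose inputs lie in $Q$.

### 2.2. Parity subcubes

Let $f$ have parent set $P$. We say that $f$ has a *parity subcube of dimension $\lambda$* if there is a set $Z\subseteq P$ of size $\lambda$ such that some assignment to $P\setminus Z$ turns $f$ into $\pm\chi_Z$. Fixing further genes gives parity subcubes of all smaller dimensions.

**Proposition 1.** *Let $0\le r<k/3$ be an integer, and let $f$ be a nonconstant rule with $k'\le k$ parents. Either the first level of $f$ is at most $k-r-1$, or all of the following hold.*

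1. *We have $k'\ge k-r$, and $f\chi_P$ has degree at most $r$.*
2. *The rule $f$ has a parity subcube of dimension at least $k'-2r^3$.*
3. *If $r\ge1$, it has one of dimension at least $\frac12\min\{k',\lfloor (k'/r)^{3/2}/207\rfloor\}$.*

**Proof:** Suppose the first level is $t\ge k-r$. Then $k'\ge t>2k'/3$.

We first show $\hat f(\emptyset)=0$, following Mossel et al. (2004). Two nonempty sets in the Fourier support have a symmetric difference of size at most $2(k'-t)<t$. Hence, for a nonempty $W$ in the support, the coefficient of $\chi_W$ in $f^2$ is $2\hat f(\emptyset)\hat f(W)$. Since $f^2=1$, this coefficient is zero.

The Boolean function $g=f\chi_P$ satisfies $\hat g(W)=\hat f(P\setminus W)$ for $W\subseteq P$. Its degree is therefore $k'-t\le r$. On any subcube where $g$ is constant, $f$ is the parity of the free parents, up to sign. Statements 2 and 3 now follow from Lemmas 1 and 2 in the Appendix. □

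### 2.3. A test for parents

Fix a target gene and drop its index. Choose a small constant $0<\delta<\rho$, and use
$$m=\lceil 2^{k+3}(k+2)\delta^{-2}\ln n\rceil \tag{1}$$
measurements. Let $e_Q(W)$ be the average of $y^s\chi_W(x^s)$ over $s\in M_Q$.

We call the data *regular* if the following hold for every subcube $Q$ that fixes only parents, and every nonempty set $W$ of at most $2k$ free genes.

- **(R1)** $|M_Q|\ge2^{-k-1}m$, and at least a fraction $1-\eta-\delta>1/2$ of $M_Q$ is clean.
- **(R2)** At most a fraction $1/2+\delta$ of the clean measurements in $M_Q$ have $\chi_W=1$.
- **(R3)** $|e_Q(W)|\ge\rho$ if $\hat f_Q(W)\ne0$, and $|e_Q(W)|\le\delta$ otherwise.

By Lemma 3, the data are regular with probability $1-O(n^{-4})$.

We say that $W$ *passes* in $Q$ if $|e_Q(W)|\ge\rho$. On regular data, a passing set consists of parents. To *test* a candidate set of at most $k$ genes is to check whether one of its nonempty subsets passes. This takes time $O(\log n)$. If $f_Q$ is nonconstant, the test succeeds on its parent set.

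## 3. Description of the subcube search algorithm

### 3.1. Algorithm

The algorithm treats the target genes one at a time. Its parameters are an integer $0\le r<k/3$ and, for each $k'\in\{k-r,\dots,k\}$, a dimension $\lambda(k')$. We call them *admissible* if every rule with $k'$ parents and first level at least $k-r$ has a parity subcube of dimension $\lambda(k')$.

Let $b$ be the least integer with $(1/2+\delta)^b\le1/n$. A *block* is a sequence of $b$ measurements. We have
$$n\le 2^b=O(n^{1+O(\delta)}),\qquad (1-\eta-\delta)^{-b}=O(n^{\beta+O(\delta)}). \tag{2}$$

Start with an empty set $J$ of known parents. Run steps (a) and (b) on each of the $2^{|J|}$ subcubes $Q$ that fix exactly $J$.

**(a) Level search.** For $t=1,\dots,k-r-1$, look for a passing set of size $t$.

**(b) Subcube search.** For each $k'$, put $\lambda=\lambda(k')$. Enumerate all sets $C$ of $k'-\lambda$ free genes. If $\lambda=0$, simply test $C$. Otherwise, enumerate all assignments to $C$ and both signs $\sigma\in\{\pm1\}$. Each assignment defines a subcube $Q'\subseteq Q$. If $M_{Q'}$ is nonempty, repeat the following trial $\lceil 6(1-\eta-\delta)^{-qb}\ln n\rceil$ times.

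- Draw $q$ blocks, choosing each measurement independently and uniformly from $M_{Q'}$.
- Encode $+1$ as $0$ and $-1$ as $1$. Let $v_a\in\mathbb F_2^{qb}$ list the drawn values of each gene $a$ free in $Q'$, and let $z$ list those of $\sigma y$.
- Run a *matching routine*, which looks for $\lambda$ genes whose vectors sum to $z$. Test the union of $C$ with each set it reports.

The matching routine and the number $q$ are specified below.

**(c) Extension.** If a passing set was found in some $Q$, add its genes to $J$ and start again. Stop with failure if $|J|>k$.

**(d) Output.** If no passing set was found, output $J$. For each $Q$, output the majority value of $y$ on $M_Q$ as the corresponding entry of the truth table.

### 3.2. Analysis

Write $v_W=\sum_{a\in W}v_a$. Call a guess in step (b) *right* if $C\cup Z$ is the parent set of $f_Q$ and $f_{Q'}=\sigma\chi_Z$, for a set $Z$ of size $\lambda$.

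Consider regular data, a right guess, and a trial conditioned on all its draws being clean. The draws are then independent and uniform among the clean measurements of $M_{Q'}$. So $v_Z=z$, and (R2) gives
$$\Pr[\,v_W\text{ vanishes on the first }j\text{ blocks}\,]\le n^{-j} \tag{3}$$
for every nonempty set $W$ of at most $2k$ free genes and every $0\le j\le q$.

We say that a matching routine has *cost* $\kappa$ if two conditions hold. It runs in time $\tilde O(n^{\kappa+O(\delta)})$ on every input. In the conditioned trial just described, it reports $Z$ with probability at least $1/3$.

**Proposition 2.** *With admissible parameters, suppose that step (a) finds a passing set with probability $1-O(n^{-2})$ whenever the data are regular and $f_Q$ has first level at most $k-r-1$. Then the algorithm learns the network with probability $1-O(1/n)$. For any $\varepsilon>0$ and small enough $\delta$, the time spent in step (b) for one gene and one value of $k'$ is*
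$$O\big(n^{\,k'-\lambda+q\beta+\kappa+\varepsilon}\big). \tag{4}$$

**Proof:** There are $O(n^{k'-\lambda})$ guesses. By (2), each receives $\tilde O(n^{q\beta+O(\delta)})$ trials. Steps (a) and (b) are run at most $(k+1)2^k$ times per gene. This gives (4).

Assume the data are regular. Then $J$ always consists of parents. Suppose $f_Q$ is nonconstant. If its first level is at most $k-r-1$, step (a) applies. Otherwise, admissibility ensures that step (b) makes a right guess. By (R1), a trial for this guess is clean with probability at least $(1-\eta-\delta)^{qb}$. Some trial therefore reports $Z$, except with probability at most $n^{-2}$. The parent set of $f_Q$ is then tested, and a passing set is found.

Thus, with probability $1-O(n^{-2})$, the algorithm reaches step (d) exactly when every $f_Q$ is constant. At that point $J$ is the parent set, and (R1) makes every majority correct. A union bound over the $n$ targets finishes the proof. □

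When memory is unrestricted, we implement step (a) by Lemma 4, a version of Valiant's search. On level $t$ it takes time $O(n^{\tau(t)+\varepsilon})$, where
$$\tau(t)=\tfrac94\lfloor t/3\rfloor+(t\bmod3)\le\tfrac34t+\tfrac12. \tag{5}$$
The function $\tau$ is increasing.

**Matching by sorting.** This routine combines meet-in-the-middle with the classical idea of sampling error-free coordinates (Prange, 1962; Paturi et al., 1995).

Let $\lambda=2h$ and $q=h$. Sort the lists $(v_A)$ and $(z+v_B)$, where $A$ and $B$ range over the $h$-sets of free genes. Report $A\cup B$ for each pair with $v_A=z+v_B$, and stop after $2n^h+2^\lambda$ pairs.

At most $2^\lambda$ pairs satisfy $A\triangle B=Z$, and these are the splits of $Z$ into halves. Any other pair matches with probability at most $n^{-h}$, by (3) applied to $A\triangle B\triangle Z$. So the expected number of other matches is at most $n^h$. By Markov's inequality, all matches are reported with probability at least $1/2$. The cost is $\kappa=h$, and the exponent in (4) becomes
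$$k'-\tfrac{1-\beta}{2}\lambda+\varepsilon. \tag{6}$$
This expression is also valid for $\lambda=0$.

**Theorem 1.** *In the model of Section 2.1, let $\eta<1-2^{-1/2}$. From $O(\log n)$ measurements, the network can be learned with probability $1-O(1/n)$ in time*
$$O\Big(n^{\frac34k-\frac38((1-2\beta)k)^{1/3}+2}\Big).$$
*More generally, suppose the search on level $t$ can be done in time $O(n^{\theta t+c_0})$, where $\theta$ and $c_0$ do not depend on $k$ or $t$, and $(1+\beta)/2<\theta\le1$. Then the network can be learned in time $n^{\theta k-\Omega(k^{1/3})+O(1)}$.*

**Proof:** Define $R>0$ by
$$2R^3=\Big(\theta-\frac{1+\beta}2\Big)k,$$
and put $r=\lfloor R\rfloor$. Since $k\ge4R^3$, we have $r<k/3$. Let $\lambda(k')$ be the largest even integer not exceeding $k'-2r^3$. It is nonnegative, because $k'\ge k-r\ge 4r^3-r$. These parameters are admissible by Proposition 1.

The exponent of step (a) for one gene is at most
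$$\theta(k-r-1)+c_0\le\theta k-\theta R+c_0 .$$
Since $\lambda\ge k'-2r^3-1$, the exponent (6) of step (b) is at most
$$\frac{1+\beta}2k+r^3+\frac12+\varepsilon\le\theta k-R^3+\frac12+\varepsilon .$$
Treating all genes adds 1 to both exponents. This proves the general statement.

For the first statement, note that $\eta<1-2^{-1/2}$ means $\beta<1/2$. By (5) we may take $\theta=3/4$, $\varepsilon=1/4$ and $c_0=3/4$. Then $R=\frac12((1-2\beta)k)^{1/3}$. We have $R^3\ge\frac34R-\frac14$, because $4R^3-3R+1=(2R-1)^2(R+1)$. Both exponents for the whole network are therefore at most $\frac34k-\frac34R+2$. □

### 3.3. Application of the algorithm with small memory

We now implement step (a) by exhaustive enumeration. This takes time $\tilde O(n^{k-r-1})$ and polylogarithmic workspace. The rest of the algorithm, apart from the matching routine, also needs only polylogarithmic workspace, since each $v_a$ can be recomputed from the drawn indices. We give two matching routines.

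**Matching by collision search.** We use Theorem 1.1 of Chen et al. (2022), which builds on Beame et al. (2013):

> Given read-only random access to $N$ integers of $O(\log N)$ bits, a Monte Carlo algorithm decides whether they are all distinct in time $\tilde O(N^{3/2})$, using $O(\log^3N\log\log N)$ bits of workspace and no random oracle.

An equal pair can also be found with polylogarithmic overhead. Reduce the error by repetition, and use binary search to find the shortest prefix containing a duplicate, padding each prefix with distinct dummy values. Then scan for the partner of its last entry.

Let $\lambda=2h\ge4$ and $q=\lambda$. Apply this procedure to the concatenation of the lists $(v_A)$ and $(z+v_B)$ used above, and report the union of the two sets found. The list has $2\binom{n}{h}\le n^h$ entries at most. Each entry can be computed from its position in polylogarithmic time, so the list is never stored.

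Call an equal pair *false* unless it takes one entry from each list and $A\triangle B=Z$. A false pair forces $v_W=0$ for a nonempty $W$ of size at most $2\lambda$. By (3), the expected number of false pairs is at most $\frac12n^{2h}n^{-\lambda}=\frac12$. If there are none, every equal pair gives $Z$, and such a pair exists. The cost is $\kappa=3\lambda/4$, and the exponent in (4) becomes
$$k'-(\tfrac14-\beta)\lambda+\varepsilon. \tag{7}$$

**Matching by dissection.** This routine follows Dinur et al. (2012). Put $\lambda_j=2+j(j+1)/2$. Take $\lambda=\lambda_\ell$ and $q=\ell$ for some $\ell\ge1$.

We use ordered tuples of free genes, with repetitions allowed. The *sum* of a tuple is the sum of its vectors. For $w\in\mathbb F_2^{jb}$, a procedure $E_j(w)$ outputs a stream of distinct $\lambda_j$-tuples whose sums equal $w$ on the first $j$ blocks.

The procedure $E_0$ outputs all pairs. For $j\ge1$, let $w'$ be the first $j-1$ blocks of $w$. Then $E_j(w)$ does the following for every $u\in\mathbb F_2^{(j-1)b}$.

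1. Scan all $j$-tuples, and store those whose sum equals $u$ on the first $j-1$ blocks. If their number exceeds $8\ell n$, abandon this $u$.
2. Sort the stored tuples by block $j$ of their sums.
3. Run $E_{j-1}(w'+u)$. For each tuple it outputs, look up all stored tuples that complete its sum to $w$ on block $j$, and output the concatenations.

The routine runs $E_\ell(z)$ and stops after $4n^{\lambda-\ell}+\lambda!$ outputs. It holds at most $\ell$ tables at once, so it uses $O(n)$ words.

*Time.* Let $H=2^b\ge n$, and let $T_j$ be the total time of $E_j(w)$ over all $w$. As $u$ varies, $w'+u$ takes every value once. A single call $E_j(w)$ therefore takes time
$$\tilde O\big(H^{2j-1}+T_{j-1}+\text{number of outputs}\big). \tag{8}$$
Each tuple is output for at most one $w$. Summing (8) over $w$ gives
$$T_j=\tilde O\big(H^{3j-1}+H^jT_{j-1}+n^{\lambda_j}\big).$$
Now $\lambda_j=\lambda_{j-1}+j$, and $\lambda_j-(3j-1)=(j-2)(j-3)/2\ge0$. Starting from $T_0=\tilde O(n^2)$, induction gives $T_j=\tilde O(H^{\lambda_j})$. Substituting into (8) and using the output limit, the routine takes time $\tilde O(H^{\lambda-\ell})$.

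*Success.* Fix an ordering of $Z$, and cut it into an initial pair followed by pieces $Z_1,\dots,Z_\ell$ with $|Z_j|=j$. This ordering is output unless the table containing some $Z_j$ is abandoned, or the output limit is reached first.

Consider a $j$-tuple that is not an ordering of $Z_j$. Its set of genes of odd multiplicity differs from $Z_j$. By (3), it lies in the table of $Z_j$ with probability at most $n^{-(j-1)}$. That table has expected size at most $n+j!\le2n$, so it is abandoned with probability at most $1/(4\ell)$.

In the same way, the expected number of $\lambda$-tuples with sum $z$, other than orderings of $Z$, is at most $n^{\lambda-\ell}$. So the output limit cuts off the stream with probability at most $1/4$. Altogether, $Z$ is reported with probability at least $1/2$.

The cost is $\kappa=\lambda-\ell$, and the exponent in (4) becomes
$$k'-(1-\beta)\ell+\varepsilon. \tag{9}$$

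**Theorem 2.** *In the model of Section 2.1, the network can be learned from $O(\log n)$ measurements, with probability $1-O(1/n)$, within the following bounds. The constant $c>0$ depends only on $\eta$.*

1. *If $\eta<1-2^{-1/4}$, the time is $O(n^{k+2-ck^{3/5}})$ and the workspace is $(\log n)^{O(1)}$ bits.*
2. *For every $\eta<1/2$, the time is $O(n^{k+2-ck^{3/7}})$ and the workspace is $O(n)$ words.*

**Proof:** For $k$ below any fixed threshold, exhaustive search in time $\tilde O(n^{k+1})$ meets both bounds once $c$ is small enough. So assume that $k$ is large.

For part 1, take $r=\lfloor k^{3/5}\rfloor$. Since $k'\ge2k/3$, Proposition 1 gives a parity subcube of dimension $\Omega((k/r)^{3/2})=\Omega(k^{3/5})$. Choose an even admissible $\lambda\ge4$ of this order, and match by collision search. The assumption on $\eta$ means $\beta<1/4$. Hence both $k-r-1$ and (7) are $k-\Omega(k^{3/5})$.

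For part 2, take $r=\lfloor k^{3/7}\rfloor$. Proposition 1 gives dimension $\Omega(k^{6/7})$, so $\lambda_\ell$ is admissible for some $\ell=\Omega(k^{3/7})$. Match by dissection. Since $\beta<1$, both $k-r-1$ and (9) are $k-\Omega(k^{3/7})$.

In each case, treating all genes adds 1 to the exponent, and the workspace is reused. □

## 4. Exponents for small indegree

The constants in Proposition 1 are large, but the method also gives a gain for small $k$.

Let $k\ge4$ and $r=1$. A Boolean function of degree at most 1 is constant or equals $\pm x_a$. If $f\chi_P=\pm x_a$, then $a$ is not a parent of $f$, which is impossible. So in the second case of Proposition 1, $f$ is itself a parity up to sign, and $\lambda(k')=2\lfloor k'/2\rfloor$ is admissible. By (5) and (6), the network is learned in time $O(n^{E+\varepsilon})$, where
$$E=1+\max\{\tau(k-2),\ \lceil k/2\rceil+\beta\lfloor k/2\rfloor\}.$$

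For comparison, a Fourier search taking $n^{3k/4}$ per gene gives the exponent $1+3k/4$. The value $E$ is strictly smaller for every $k\ge4$ and every $\eta\le0.2$. Indeed, $\tau(k-2)\le\frac34k-1$, and $\beta<1/3$ gives $\frac{1+\beta}2k+\frac{1-\beta}2<\frac34k$.

**Table 1** Exponents of $n$ for the whole network, rounded up

| $k$ | Top-down search | $1+3k/4$ | $E$, $\eta=0.05$ | $E$, $\eta=0.1$ | $E$, $\eta=0.2$ |
|---|---|---|---|---|---|
| 4 | 5 | 4.00 | 3.15 | 3.31 | 3.65 |
| 5 | 6 | 4.75 | 4.15 | 4.31 | 4.65 |
| 6 | 7 | 5.50 | 4.25 | 4.46 | 4.97 |
| 7 | 8 | 6.25 | 5.25 | 5.46 | 5.97 |
| 8 | 9 | 7.00 | 5.50 | 5.61 | 6.29 |

These entries are proved asymptotic bounds. We have not run experiments.

## 5. Conclusion

The rules that are hardest for Fourier search become parities on large subcubes. At noise rates below $0.29$, this saves a factor $n^{\Omega(k^{1/3})}$ over the matrix multiplication method for large $k$. It also saves unbounded powers of $n$ over top-down search when memory is small.

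Our analysis needs uniform inputs and independent noise, since an adversary could corrupt every measurement in a small subcube. The number of measurements (1) also has a constant that is exponential in $k$. A better certificate bound would improve Theorem 1 directly. If every Boolean function of degree $r$ can be made constant by fixing $O(r^a)$ variables, for some $1<a<3$, the same proof replaces $k^{1/3}$ by $k^{1/a}$.

## Appendix: Some combinatorial and probability calculations

For a Boolean function $g$, a set $B$ of variables is *sensitive* at $x$ if flipping all of $B$ changes $g(x)$. We use the theorem of Nisan and Szegedy (1994) that a Boolean function of degree at most $r$ has at most $2r^2$ pairwise disjoint sensitive sets at any point. The first lemma is a known consequence (Nisan, 1991; Midrijanis, 2004).

*Lemma 1.* A Boolean function $g$ of degree at most $r$ can be made constant by fixing at most $2r^3$ variables.

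**Proof:** Fix $x$, and let $B$ be a minimal sensitive set at $x$. On the subcube through $x$ with free set $B$, the function differs from $g(x)$ at exactly one point. This restriction has degree $|B|$, so $|B|\le r$.

Take a maximal family of pairwise disjoint minimal sensitive sets. Its union has at most $2r^3$ variables. Fix them as in $x$. If $g$ were still nonconstant, there would be a minimal sensitive set disjoint from the union, contradicting maximality. □

The next lemma lowers the degree by a random restriction before applying Lemma 1. The restriction estimate is of a standard kind (Linial et al., 1993; Gopalan et al., 2016).

*Lemma 2.* A function $g:\{\pm1\}^{d}\to\{\pm1\}$ of degree at most $r$, where $r\ge1$, is constant on a subcube of dimension at least $N/2$, where $N=\min\{d,\lfloor(d/r)^{3/2}/207\rfloor\}$.

**Proof:** Assume $N\ge1$, and put $p=N/d$. Choose a uniformly random $N$-set $Z$ of variables, and fix the others uniformly at random. Call the resulting function $h$, and let $L_j=\sum_{|W|=j}\hat h(W)^2$. Parseval's identity, applied to the fixed variables, gives
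$$\mathbb E L_j=\sum_S\hat g(S)^2\Pr[|S\cap Z|=j]\le\binom rjp^j\le(epr/j)^j .$$

Suppose $h$ has degree exactly $j\ge1$. The function $(1-h)/2$ is a multilinear polynomial with integer coefficients in the variables $(1-x_a)/2$. So the coefficients of $h$ on level $j$ are multiples of $2^{1-j}$, and $L_j\ge4^{1-j}$. Markov's inequality yields
$$\Pr[\deg h=j]\le\tfrac14(4epr/j)^j .$$
Summed over the integers $j\ge8epr$, this is at most $\frac14\sum_{j\ge1}2^{-j}<1$. Some restriction therefore has degree less than $8epr<22pr$.

By Lemma 1, it becomes constant after fixing at most $2(22Nr/d)^3$ more variables. This number is at most $N/2$, because $N^2\le(d/r)^3/207^2$ and $4\cdot22^3<207^2$. □

*Lemma 3.* With $m$ as in (1), the data for a fixed target are regular with probability $1-O(n^{-4})$.

**Proof:** There are at most $3^k$ subcubes to consider, each of probability at least $2^{-k}$. By the Chernoff bound, all satisfy $|M_Q|\ge2^{-k-1}m$, except with probability $O(n^{-4})$.

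Condition on such a set $M_Q$. Its inputs are independent and uniform in $Q$, and they are independent of the noise. A measurement is clean with probability at least $1-\eta$. Given the noise, each $\chi_W$ is an unbiased sign. The mean of $e_Q(W)$ is $(1-2\eta_i)\hat f_Q(W)$. If this mean is nonzero, it has absolute value at least $2\rho$, since the Fourier coefficients of $f_Q$ are multiples of $2^{1-k}$.

A failure of any remaining requirement is thus a deviation of more than $\delta$ from a mean. By Hoeffding's inequality, each has probability at most $2\exp(-\delta^2|M_Q|/2)\le2n^{-2k-4}$. For (R2), we apply it after conditioning on noise for which at least half of $M_Q$ is clean. There are $O(n^{2k})$ requirements in all. □

The last lemma is the method of Valiant (2015), in the form developed by Karppa et al. (2018) and Alman (2019). We prove the version we need.

*Lemma 4.* Let $\varepsilon>0$, let $\delta$ be small enough, and let $1\le t\le k$. There is an algorithm running in time $O(n^{\tau(t)+\varepsilon})$ with the following property. If the data are regular, $Q$ fixes only parents, and $\hat f_Q(W)\ne0$ for some $t$-set $W$, then it finds a passing set with probability $1-O(n^{-2})$.

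**Proof:** Write $t=3u+v$ with $0\le v\le2$. For $u=0$, enumerate all $t$-sets. Otherwise put $N=n^u$, color the free genes at random with three colors, and enumerate all $v$-sets $V$. Let $S_i$ range over the $u$-sets of color $i$ that are disjoint from $V$. With probability at least $3^{-t}$, the set $W$ has the form $V\cup S_1\cup S_2\cup S_3$.

Let $p$ be the least integer with $(\rho/\delta)^p\ge\sqrt N\ln n$. Choose independent uniform signs $\zeta(S_3)$, and compute all the numbers
$$Y(S_1,S_2)=\sum_{S_3}\zeta(S_3)\,e_Q(V\cup S_1\cup S_2\cup S_3)^p .$$
Take a pair that maximizes $|Y|$, and check all its extensions by $S_3$.

If a pair has no passing extension, (R3) bounds each summand by $\delta^p$. Hoeffding's inequality then gives $|Y|<\rho^p$, except with probability $2e^{-(\ln n)^2/2}$. The pair belonging to $W$ has a summand of absolute value at least $\rho^p$. For at least one of the two signs of that summand, $|Y|\ge\rho^p$. So an attempt succeeds with constant probability, and $O(\log n)$ attempts suffice.

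It remains to compute $Y$. Expanding the $p$th power and cancelling squares gives
$$e_Q(S)^p=\sum_{T\subseteq M_Q,\ |T|\le p}c_T\,U(T,S),\qquad U(T,S)=\prod_{s\in T}\chi_S(x^s).$$
Here $c_T$ is $|M_Q|^{-p}\prod_{s\in T}y^s$ times the number of sequences in $M_Q^p$ whose set of elements of odd multiplicity is $T$. That number depends only on $|T|$ and is computed by dynamic programming. Hence
$$Y(S_1,S_2)=\sum_TU(T,S_1)\,w_T\,U(T,S_2),\qquad w_T=c_T\,U(T,V)\sum_{S_3}\zeta(S_3)U(T,S_3).$$

There are $D\le(em/p)^p$ sets $T$. We have $p=(1+o(1))\ln N/(2\ln(\rho/\delta))$. By (1), $em/p\le K\delta^{-2}\ln(\rho/\delta)$ for a constant $K$ depending only on $k$. Therefore
$$\frac{\ln D}{\ln N}\le\frac{\ln\big(K\delta^{-2}\ln(\rho/\delta)\big)}{2\ln(\rho/\delta)}+o(1),$$
and the fraction tends to 1 as $\delta\to0$.

All $w_T$ can be computed in time $\tilde O(DN)$. Then $Y$ is the product of matrices of dimensions at most $N\times D$ and $D\times N$, with rational entries of polylogarithmic length and a common denominator. The bound $\omega\le9/4$ over $\mathbb C$ (OpenAI, 2026) also holds over $\mathbb Q$, since $\omega$ depends only on the characteristic (Schönhage, 1981). For small $\delta$, the total time over all $V$ is thus $O(n^{v+9u/4+\varepsilon})$. □
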